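# Two-stage non-monotonic neurons can correct every error fraction below one quarter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterated recall in the correlation-type associative memory with the two-stage neurons of Yanai and Amari. The net has $n$ neurons and stores $m$ independent unbiased random patterns. We propose the modification function $f(u)=-u/2+K(2\sin\pi u-\pi u\cos\pi u)$. For every $\varepsilon>0$ and every sufficiently large gain $K$, with probability tending to 1 as $n\to\infty$, the synchronous dynamics corrects *every* set of at most $(1/4-\varepsilon)n$ errors in $\log_2 n+O(1)$ steps. This holds for a given pattern when $m\le(1-\varepsilon)n/\sqrt{2\log n}$, that is, up to the capacity calculated by Yanai and Amari. It holds for all patterns at once when $m\le(1-\varepsilon)n/(2\sqrt{\log n})$. No recall rule can give all patterns a radius of attraction asymptotically above $1/4$. For conventional neurons, and for the piecewise linear neurons recommended by Yanai and Amari, the radius is asymptotically at most $1/6$ even with three patterns.

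## 1 Introduction

An associative memory is judged by how many patterns it stores and how many errors it corrects. For the conventional correlation model [4], McEliece et al. (1987) [9] found the absolute capacity $n/(2\log n)$ for a given pattern and $n/(4\log n)$ for all patterns. They also treated random errors. Errors placed with knowledge of the stored patterns are much harder to correct, because they can lead the net into a mixture of patterns [1]. Komlós & Paturi (1988) [8] proved that, below $n/(4\log n)$ patterns, any $0.024n$ errors are corrected. This is the best published worst-case guarantee for the model that we know of. Recent worst-case guarantees such as [3] concern dense memories with higher-order interactions.

Morita (1993) [10] observed that non-monotonic neurons enlarge both the capacity and the basins. Yoshizawa et al. (1993) [13] analyzed the equilibria of an analog version. Kabashima & Mimura (2025) [6] computed basins for random initial states by dynamical mean-field theory. Yanai & Amari (1996) [12] formulated the binary two-stage neuron with a general modification function $f$. By a signal-to-noise calculation for piecewise linear $f$, they obtained the absolute capacity $n/\sqrt{2\log n}$. At a fixed fraction of this capacity, their radius for one-step recall is of order $(\log n)^{-1/4}$ at best. They left open the best shape of $f$ and the behavior over many steps.

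The present paper determines the largest radius of attraction that the iterated two-stage dynamics can have. It is $1/4$, half the distance between two patterns, and it is approached at any fixed fraction of their capacity. We change neither the synapses nor the synchronous update, but only the function $f$.

Two ideas come from earlier work. Removing the last errors by norm bounds on submatrices follows [8]. The map $\boldsymbol l\mapsto E[\boldsymbol z\,g(\boldsymbol z\cdot\boldsymbol l)]$, which governs the overlaps, is familiar from independent component analysis [5]. The new ingredients are the choice of $g$ and an inequality showing that one update reduces the distance throughout the ball of radius $1/4$.

## 2 Definition of the Model

### 2.1 Two-Stage Recall Dynamics

The patterns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ are independent and uniform on $\{-1,1\}^n$. Let $X$ be the $n\times m$ matrix with these columns, and let $\boldsymbol z_i=(z_i^1,\dots,z_i^m)$ be its $i$th row. With the loading rate $r=m/n$, the connection matrix is

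$$W=\frac1nXX^\top-rI .$$

As in [12], a state $\boldsymbol x\in\{-1,1\}^n$ is updated synchronously by

$$\boldsymbol u=W\boldsymbol x,\qquad \tilde{\boldsymbol u}=W\{\boldsymbol x+f(\boldsymbol u)\},\qquad \boldsymbol x'=\mathrm{sgn}(\tilde{\boldsymbol u}),\tag{1}$$

where $f$ is odd and acts on each component. The conventional model has $f=0$. The functions recommended in [12] are

$$f(u)=-au+(2a-1)\,\mathrm{sgn}(u),\qquad a>0.\tag{2}$$

### 2.2 Overlap, Distance, and Radius of Attraction

The overlap vector of $\boldsymbol x$ is $\boldsymbol l=X^\top\boldsymbol x/n$. The distance $d(\boldsymbol x,\boldsymbol\xi)$ is the fraction of components in which $\boldsymbol x$ and $\boldsymbol\xi$ differ. A pattern is *recalled* from $\boldsymbol x$ if the iterates of $\boldsymbol x$ become equal to it and remain so. Its *radius of attraction* is the largest $D$ such that it is recalled from every state within distance $D$. Unlike the one-step radius of [12], this allows any number of steps.

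We write $|\cdot|$ for the Euclidean norm, $\|\boldsymbol v\|_n=|\boldsymbol v|/\sqrt n$, and $\|\cdot\|$ for the operator norm. The vector $\boldsymbol z$ is uniform on $\{-1,1\}^m$, and $\boldsymbol e_1$ is the first unit vector. The letter $C$ denotes constants independent of $n$, $m$ and $K$. "With high probability" means with probability tending to 1 as $n\to\infty$.

### 2.3 The Modification Function

We use

$$f(u)=-\frac u2+Kg(u),\qquad g(u)=2\sin\pi u-\pi u\cos\pi u.\tag{3}$$

The gain $K\ge1$ may depend on $n$. The function $g$ satisfies two identities,

$$g(t+1)+2g(t)+g(t-1)=0,\qquad g(1)+g'(1)=0.\tag{4}$$

The first removes the pull of a third pattern on a state midway between two patterns. The second gives $1+f(1)+f'(1)=0$ for every $K$, which is the noise-cancellation condition of [12].

We shall also use the elementary bound

$$|g(u+\Delta)-g(u)|\le C|\Delta|+C|u|\min(1,|\Delta|).\tag{5}$$

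It holds for $f/K$ as well.

## 3 Theory of Iterated Recall: Main Results

Put $\psi(0)=0$ and

$$\psi(d)=\begin{cases}e^{-1/(4d)}&(0<d\le 1/10),\\[2pt] \frac14e^{-6.5\,(1/4-d)}&(1/10<d\le1/4).\end{cases}$$

The first branch is at most $0.83d$. The second is convex, is less than $0.095$ at $1/10$, and equals $1/4$ at $1/4$. Hence $d-\psi(d)$ has a positive lower bound on each compact subinterval of $(0,1/4)$.

**Fundamental Lemma (one update from an arbitrary state)** *For every $\varepsilon\in(0,1/4)$ there are $r_0>0$ and $K_0$ with the following property. Let $f$ be given by (3), with $K\ge K_0$, and let $m\le r_0n$. With high probability, for every $\mu$ and every state $\boldsymbol x$ with $d=d(\boldsymbol x,\boldsymbol\xi_\mu)\le1/4-\varepsilon$,*

$$d(\boldsymbol x',\boldsymbol\xi_\mu)\le\psi(d)+\varepsilon .$$

**Main Theorem** *For every $\varepsilon\in(0,1/4)$ there are $K_0$ and $t_0$ such that, for the function (3) with $K\ge K_0$, each of the following holds with high probability. In each case recall takes at most $\log_2n+t_0$ steps.*

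*(a) If $m\le(1-\varepsilon)n/\sqrt{2\log n}$, a given pattern is recalled from every state within distance $1/4-\varepsilon$ of it.*

*(b) If $m\le(1-\varepsilon)n/(2\sqrt{\log n})$, the same is true of all the patterns simultaneously.*

*(c) Under the loading of (a), a given pattern is recalled from a given state within distance $1/2-\varepsilon$ of it, provided that this pattern and state are jointly independent of the other patterns.*

If a small residual error is allowed, the same radius persists at a positive loading rate.

**Corollary** *For every $\varepsilon\in(0,1/4)$ there are $r_0>0$, $K_0$ and $t_0$ such that the following holds with high probability for the function (3), when $K\ge K_0$ and $m\le r_0n$. Every trajectory starting within distance $1/4-\varepsilon$ of a pattern is within distance $\varepsilon$ of it at all times $t\ge t_0$.*

The last statement shows that $1/4$ is optimal and that the shape of $f$ matters.

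**Proposition** *(i) Let $m\ge2$ and $\varepsilon>0$. With high probability, no update map gives both $\boldsymbol\xi_1$ and $\boldsymbol\xi_2$ a radius of at least $1/4+\varepsilon$.*

*(ii) Fix $m\ge3$ and $\varepsilon>0$. Let $f$ be zero or a fixed function of the form (2). With high probability, the radius of $\boldsymbol\xi_1$ is at most $1/6+\varepsilon$.*

*(iii) Let $m=3$, let $f$ be a fixed odd function continuous away from 0, and put $G(u)=u+f(u)$. Suppose that $G(t+1)+2G(t)+G(t-1)\neq0$ for some $t\in(0,1/2)$. Then there is $\varepsilon>0$ such that, with high probability, some state within distance $1/4-\varepsilon$ of $\boldsymbol\xi_1$ is updated to a state at distance at least $1/4-o(1)$.*

The patterns are exchangeable, so (i) also shows that no choice of $f$ makes part (a) true with $1/4+\varepsilon$. The Proposition is proved in Appendix B.

## 4 Proof of the Fundamental Lemma

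### 4.1 Method of Calculation for All States at Once

The state may depend on all the patterns, so the crosstalk need not be Gaussian. We use a uniform law of large numbers instead.

Put $r'=r+n^{-1/2}$. For $r\le1$, the following hold with high probability.

- **(A1)** $\|X^\top X/n-I\|\le C\sqrt{r'}$.
- **(A2)** For every nonempty set $U$ of rows, the submatrix $X_U$ satisfies $\|X_U\|^2\le C\{m+|U|\log(en/|U|)\}$.
- **(A3)** For every intersection $A$ of three affine half-spaces, the fraction of rows lying in $A$ differs from $\Pr\{\boldsymbol z\in A\}$ by at most $C\sqrt{r'}$.

Statement (A1) is the standard singular value bound [11, Theorem 4.6.1]. For (A2), a $k\times m$ random sign matrix has norm at most $C(\sqrt m+\sqrt k+t)$ except with probability $2e^{-t^2}$ [11, Theorem 4.4.5]. Take $t^2=3k\log(en/k)$ and sum over $U$. For (A3), the class of sets has VC dimension $O(m)$, so the expected largest deviation is $O(\sqrt r)$ [11, Theorem 8.3.23]. The bounded differences inequality then gives the claim.

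Assume (A1)–(A3). In this section, $o(1)$ denotes a quantity bounded by a function of $r'$ that tends to 0 with $r'$, uniformly over states and patterns. We take $r'$ small enough that $\|X\|^2\le2n$. Then every overlap vector has $|\boldsymbol l|\le2$.

**Lemma 1** *Fix $R$ and a continuous function $\phi$ with $|\phi(t)|\le C(1+|t|)$. Let $s(\boldsymbol z)$ be either the constant 1 or a coordinate $z^\mu$. Uniformly in $s$ and in $|\boldsymbol h|\le R$,*

$$\Big|\frac1n\sum_is(\boldsymbol z_i)\phi(\boldsymbol z_i\cdot\boldsymbol h)\boldsymbol z_i-E[s(\boldsymbol z)\phi(\boldsymbol z\cdot\boldsymbol h)\boldsymbol z]\Big|=o(1).$$

*Proof.* Take the inner product with a unit vector $\boldsymbol p$. Replace $\phi$ and the identity function by step functions that approximate them within $1/M$ on $(-M,M]$ and vanish elsewhere.

At most $O(n/M^2)$ rows have $|\boldsymbol z_i\cdot\boldsymbol h|\ge M$. By (A2), these contribute $O(r+M^{-2}\log M)$ to $n^{-1}\sum_i(\boldsymbol z_i\cdot\boldsymbol h)^2$. The corresponding part of the expectation is $O(M^{-2})$, by the fourth moment. The same bounds hold for $\boldsymbol p$. By the Cauchy–Schwarz inequality, the replacement changes both averages by $O(\sqrt{r+M^{-2}\log M})$.

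For the step functions, (A3) bounds the difference of the averages by $C_M\sqrt{r'}$. Let $r'\to0$ and then $M\to\infty$. ∎

Define

$$\boldsymbol b(\boldsymbol l)=E[\boldsymbol z\,g(\boldsymbol z\cdot\boldsymbol l)].$$

By (5), Bessel's inequality and fourth moments, $\boldsymbol b$ is Lipschitz on $|\boldsymbol l|\le2$, with a constant independent of $m$.

We have $\tilde{\boldsymbol u}/K=W(\boldsymbol x-\boldsymbol u/2)/K+Wg(\boldsymbol u)$ and $\boldsymbol u=X\boldsymbol l-r\boldsymbol x$. By (5), $\|g(\boldsymbol u)-g(X\boldsymbol l)\|_n=O(r)$. Lemma 1 therefore gives, for every state,

$$\|\tilde{\boldsymbol u}/K-X\boldsymbol b(\boldsymbol l)\|_n\le C/K+o(1).\tag{6}$$

Let the target be $\boldsymbol\xi_1$. Call a vector $\boldsymbol l$ *admissible at distance $d$* if

$$l_1=1-2d,\qquad |l_\mu|\le2d\ \ (\mu\ge2),\qquad\sum_{\mu\ge2}l_\mu^2\le2d.\tag{7}$$

We claim that the overlap vector of every state at distance $d$ is within $o(1)$ of an admissible vector. If $J$ is the set of wrong neurons, then

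$$\boldsymbol l=\frac1nX^\top\boldsymbol\xi_1-\frac2n\sum_{i\in J}z_i^1\boldsymbol z_i .$$

The first term is $\boldsymbol e_1+o(1)$. The second has first component $-2d$, and its other components form a vector $\boldsymbol c$ with $|c_\mu|\le2d$.

For a unit vector $\boldsymbol p\perp\boldsymbol e_1$, put $\alpha_i=z_i^1\,\boldsymbol z_i\cdot\boldsymbol p$. Its negative part satisfies $(\alpha_i)_-^2=(\alpha_i^2-\alpha_i|\alpha_i|)/2$. By (A1) and Lemma 1 with $\phi(t)=|t|$, the average of this over $i$ is $1/2+o(1)$. Hence

$$\boldsymbol p\cdot\boldsymbol c\le\frac2n\sum_{i\in J}(\alpha_i)_-\le(1+o(1))\sqrt{2d}.$$

Shrinking $\boldsymbol c$ by a factor $1-o(1)$ proves the claim.

The problem is thus reduced to the following inequality, which does not involve $n$.

**Lemma 2** *For every $\varepsilon\in(0,1/4)$ there are $\zeta,b_0>0$, independent of $m$, such that for every admissible $\boldsymbol l$ at distance $d\le1/4-\varepsilon$, the vector $\boldsymbol b=\boldsymbol b(\boldsymbol l)$ satisfies*

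$$b_1\ge b_0,\qquad \Pr\{z^1\,\boldsymbol z\cdot\boldsymbol b\le\zeta b_1\}\le\psi(d)+\varepsilon/2 .$$

To deduce the Fundamental Lemma, use (6) with the nearby admissible vector in place of $\boldsymbol l$. A neuron that is wrong after the update satisfies either $z_i^1\,\boldsymbol z_i\cdot\boldsymbol b\le\zeta b_1$ or $|\tilde u_i/K-\boldsymbol z_i\cdot\boldsymbol b|\ge\zeta b_0$. By (A3) and (6),

$$d(\boldsymbol x',\boldsymbol\xi_1)\le\psi(d)+\frac\varepsilon2+o(1)+\Big(\frac{C/K+o(1)}{\zeta b_0}\Big)^2 .$$

This is at most $\psi(d)+\varepsilon$ when $K$ is large and $r'$ is small. The argument used only (A1)–(A3), so it applies to all the patterns at once.

### 4.2 Details of the Calculation: Proof of Lemma 2

If $d=0$, then $\boldsymbol b=\pi\boldsymbol e_1$ and the claim is clear. Let $d>0$, and put

$$\tau=2\pi d,\quad T=\tan\tau,\quad\theta_\mu=\pi l_\mu,\quad t_\mu=\tan\theta_\mu,\quad S=\sum_{\mu\ge2}\theta_\mu t_\mu .$$

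Then $\theta_1=\pi-\tau$ and $t_1=-T$. By (7), $|\theta_\mu|\le\tau<\pi/2$ for $\mu\ge2$, and $\sum_{\mu\ge2}\theta_\mu^2\le\pi\tau$. Since $\tan\theta/\theta$ increases with $|\theta|$,

$$0\le S\le\pi T,\qquad\sum_{\mu\ge2}t_\mu^2\le\frac T\tau S.\tag{8}$$

**The field.** Independence of the coordinates of $\boldsymbol z$ gives

$$E[z^\mu\sin(\lambda\boldsymbol z\cdot\boldsymbol\theta)]=\sin\lambda\theta_\mu\prod_{\nu\ne\mu}\cos\lambda\theta_\nu .$$

The component $b_\mu$ is twice this expression minus its derivative in $\lambda$, at $\lambda=1$. Therefore

$$b_\mu=\Big(\prod_\nu\cos\theta_\nu\Big)\Big\{t_\mu\Big(2+\sum_{\nu\ne\mu}\theta_\nu t_\nu\Big)-\theta_\mu\Big\}.$$

Write $b_\mu=P\beta_\mu$, where $P=\cos\tau\prod_{\nu\ge2}\cos\theta_\nu>0$. Then

$$\beta_1=T(S+2)+\pi-\tau,\qquad \beta_\mu=\theta_\mu+t_\mu\{\theta_\mu t_\mu-S+(\pi-\tau)T-2\}\quad(\mu\ge2).\tag{9}$$

Since $-\log\cos\theta\le\theta\tan\theta$, we have $P\ge e^{-\pi T}\cos\tau$. Also $\beta_1\ge\pi/2$. This gives $b_1\ge b_0$.

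We next show that

$$|\beta_\mu|\le H|t_\mu|\quad(\mu\ge2),\qquad\text{where } H=1+\tau T.\tag{10}$$

Put $\varphi=\pi/2-\tau$. Then $\varphi T=\varphi\cot\varphi\le1$, which is equivalent to $H\ge\pi T/2$. We may assume $t_\mu\ne0$. From $\theta_\mu/t_\mu\le1$ and $\theta_\mu t_\mu\le S$ we get

$$\beta_\mu/t_\mu\le(\pi-\tau)T-1=\pi T-H\le H.$$

From $\theta_\mu/t_\mu+\theta_\mu t_\mu=2\theta_\mu/\sin2\theta_\mu\ge1$ and $S\le\pi T$ we get $\beta_\mu/t_\mu\ge-H$. This proves (10).

By symmetry, the probability in Lemma 2 equals

$$p_\zeta=\Pr\Big\{\sum_{\mu\ge2}\beta_\mu z^\mu\ge(1-\zeta)\beta_1\Big\}.$$

We treat two ranges of $d$. In both we use that $(\tan x-x)/x^2$ increases on $(0,\pi/2)$, as its power series shows.

**The range $d\le1/10$.** Here $\tau\le\pi/5$, so $T-\tau\le\tau^2/4$ and $\tau T<1$. Thus $\tau(2T-\tau)\ge\tau^2\ge\pi(T-\tau)$, which rearranges to $2T+\pi-\tau\ge\pi T/\tau$.

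Write $S=\pi T\sigma$ with $0\le\sigma\le1$. By (8)–(10),

$$\beta_1\ge\frac{\pi T}\tau(1+\sigma\tau T),\qquad\sum_{\mu\ge2}\beta_\mu^2\le\frac{\pi T^2}\tau\,\sigma(1+\tau T)^2 .$$

For $0\le x\le1$ we have $(1+\sigma x)^2-\sigma(1+x)^2=(1-\sigma)(1-\sigma x^2)\ge0$. Hence

$$\sum_{\mu\ge2}\beta_\mu^2\le\frac\tau\pi\beta_1^2=2d\,\beta_1^2 .$$

Hoeffding's inequality gives $p_\zeta\le\exp\{-(1-\zeta)^2/(4d)\}$. This bound tends to $\psi(d)$ uniformly as $\zeta\to0$.

**The range $1/10<d\le1/4-\varepsilon$.** Here a few overlaps may be almost as large as $l_1$, and a variance bound is too weak. We use the inequality

$$\cosh\Big(\frac{\pi\log2}2\,t\Big)\le2^{\,t\arctan t}\qquad(t\in\mathbb R),\tag{11}$$

which is proved in Appendix A.

Apply the exponential Markov inequality with parameter $\pi\log2/(2H)$. By (10) and (11), the moment generating function is at most $2^S$. Therefore

$$\log_2p_\zeta\le S-\frac{\pi\beta_1}{2H}+\zeta\,\frac{\pi\beta_1}{2H}.$$

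The last term is at most $C_\varepsilon\zeta$. In the first two terms, the coefficient of $S$ is $1-\pi T/(2H)\ge0$, so we may replace $S$ by $\pi T$. With $\omega=\tan\varphi-\varphi$, this gives

$$\log_2p_\zeta\le-\Lambda+C_\varepsilon\zeta,\qquad\Lambda=\frac{2\varphi\cot\varphi+(\pi/2+\varphi)\tan\varphi}{1+2\omega/\pi}.$$

Now

$$2\cot\varphi+\tan\varphi=\frac{1+\cos^2\varphi}{\sin\varphi\cos\varphi}\ge\frac2{\sin\varphi},\qquad\frac\varphi{\sin\varphi}\ge1+\frac{\varphi^2}6 .$$

So the numerator of $\Lambda$ is at least $2+\varphi^2/3+\frac\pi2(\varphi+\omega)$. Since $\varphi\le0.3\pi$, we have $\omega\le0.49\varphi^2$ and $\frac2\pi(2+\frac32\varphi)-\frac\pi2\le0.61$. The numerator therefore exceeds $(2+\frac32\varphi)(1+2\omega/\pi)$ by at least $\varphi^2/3-0.61\omega\ge0$. Thus $\Lambda\ge2+\frac32\varphi$.

Finally, $\varphi=2\pi(1/4-d)$ and $3\pi\log2>6.5$. Hence $p_\zeta\le2^{C_\varepsilon\zeta}\psi(d)$.

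A small enough $\zeta$ serves both ranges. This proves Lemma 2 and the Fundamental Lemma. ∎

## 5 Proof of the Main Theorem

The Fundamental Lemma leaves a small fraction of errors. To remove them, we show that the pattern is an equilibrium with a positive margin, and then that the update contracts near it.

Let $q=1$ in parts (a) and (c), and $q=2$ in part (b). Put

$$\bar r=\frac{1-\varepsilon}{\sqrt{2q\log n}},$$

so that $r\le\bar r$. Write $\boldsymbol v(\boldsymbol x)=\{\boldsymbol x+f(W\boldsymbol x)\}/K$, so that $\tilde{\boldsymbol u}/K=W\boldsymbol v(\boldsymbol x)$. Asymptotic notation now refers to $n\to\infty$, uniformly in $K\ge1$.

### 5.1 Stability of the Memorized Patterns

For a pattern $\boldsymbol\xi$, let $Y$ be the matrix of the other patterns, with rows $\boldsymbol y_j$. Put $\boldsymbol h=Y^\top\boldsymbol\xi/n$ and $\boldsymbol\eta=Y\boldsymbol h$. Then $W\boldsymbol\xi=(1-r)\boldsymbol\xi+\boldsymbol\eta$. The next lemma gives a rigorous form, for the function (3), of the noise cancellation found in [12].

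**Lemma 3** *With high probability, the following hold for a given pattern if $q=1$, and for all patterns if $q=2$:*

$$\|\boldsymbol\eta\|_n\le C\bar r^{1/2},\qquad\max_j|\eta_j|\le C\bar r^{-1/2},\qquad\min_i\xi_i\,(W\boldsymbol v(\boldsymbol\xi))_i\ge\varepsilon/2 .$$

*Proof.* **First stage.** The entries of $X^\top X/n$ above the diagonal are pairwise independent. The squared Frobenius norm $\|X^\top X/n-I\|_F^2$ thus has mean at most $n\bar r^2$ and variance $O(r^2)$. By Chebyshev's inequality and (A1), with high probability every principal submatrix $Q=Y^\top Y/n$ satisfies

$$\|Q-I\|=o(1),\qquad\|Q-I\|_F\le(1+o(1))\sqrt n\,\bar r .$$

Condition on a matrix $Y$ with these two properties. The vector $\boldsymbol\xi$ is still uniform. We claim that, except with probability $O(n^{-2})$,

$$\max_j|\eta_j|\le C\bar r^{-1/2},\qquad\Big(\frac1n\sum_j\eta_j^6\Big)^{1/6}\le C\bar r^{1/2},\qquad|(I-Q)\boldsymbol h|\le(1+o(1))\bar r.\tag{12}$$

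Each $\eta_j$ is a weighted sum of independent signs, with variance $\boldsymbol y_j^\top Q\boldsymbol y_j/n\le2r$. Since $\bar r\log n\le1/\bar r$, Hoeffding's inequality gives the first bound.

The other two quantities have means at most $C\sqrt r$ and $\|I-Q\|_F\sqrt{\|Q\|/n}$, respectively. Both are convex functions of $\boldsymbol\xi$ with Lipschitz constant at most $2n^{-1/6}$. A convex $L$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8L^2)}$ [2, Theorem 6.10]. Taking $t=n^{-1/12}$ proves the claim.

Thus (12) holds for all patterns with high probability. It implies that $\|\boldsymbol\eta\|_n$ and $|\boldsymbol h|$ are $O(\bar r^{1/2})$.

**Second stage.** Put $A=\pi+1/(2K)$. By the second identity in (4) and the linear growth of $g$, for all real $t$,

$$\frac{1+f(1+t)}K=A(1-t)-\frac{\pi^3}2t^2+O(|t|^3).$$

Substitute $t=\xi_j\eta_j-r$. Since $f$ is odd, $\boldsymbol v=\boldsymbol v(\boldsymbol\xi)$ has components

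$$v_j=A\{(1+r)\xi_j-\eta_j\}-\frac{\pi^3}2\xi_j\eta_j^2+\rho_j,$$

where $\|\boldsymbol\rho\|_n=O(\bar r^{3/2})$ by (12).

The quadratic term contributes only $o(\bar r)$ to $Y^\top\boldsymbol v/n$. To see this, replace $\eta_j^2$ by $\min(\eta_j^2,M\bar r)$. By the sixth moment bound, the error is $O(\bar r/\sqrt M)$. Apply Lemma 1 to the truncated sum, with $\phi(t)=\min(t^2,M)$, the bounded vector $\boldsymbol h/\sqrt{\bar r}$, and $s$ the coordinate belonging to $\boldsymbol\xi$. The relevant components of the expectation vanish, because that coordinate is independent of the others. The truncated sum is therefore $o(\bar r)$, and we let $M\to\infty$.

The linear term contributes $A\{(I-Q)\boldsymbol h+r\boldsymbol h\}$. Consequently, for all patterns,

$$\boldsymbol\xi\cdot\boldsymbol v/n=A+o(1),\qquad|Y^\top\boldsymbol v/n|\le(1+o(1))A\bar r.\tag{13}$$

**A single neuron.** Fix $i$. Put $v_i^{(i)}=0$ and

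$$v_j^{(i)}=\{\xi_j+f((W\boldsymbol\xi)_j-w_{ji}\xi_i)\}/K\qquad(j\ne i),$$

where $w_{ji}$ is an entry of $W$. Both $\boldsymbol v^{(i)}$ and $\boldsymbol k=Y^\top\boldsymbol v^{(i)}/n$ are independent of the row $\boldsymbol z_i$.

By (5) and (12), $|v_j-v_j^{(i)}|\le C\bar r^{-1/2}|w_{ij}|$ for $j\ne i$, and $|v_i|\le C\bar r^{-1/2}$. Also $\sum_jw_{ij}^2\le|X\boldsymbol z_i|^2/n^2\le2r$. It follows that $\|\boldsymbol v-\boldsymbol v^{(i)}\|_n=o(\bar r)$, so (13) holds for $\boldsymbol v^{(i)}$ too. Since $w_{ii}=0$, it also follows that

$$\xi_i(W\boldsymbol v)_i=\xi_i(W\boldsymbol v^{(i)})_i+O(\bar r^{1/2})=A+\xi_i\boldsymbol y_i\cdot\boldsymbol k+o(1).$$

Recall that $A>3$. On the events above, and for large $n$, a margin below $\varepsilon/2$ therefore implies

$$\xi_i\boldsymbol y_i\cdot\boldsymbol k<-(1-\varepsilon/2)\,|\boldsymbol k|/\bar r .$$

By independence and Hoeffding's inequality, this last event has unconditional probability at most

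$$\exp\Big\{-\frac{(1-\varepsilon/2)^2}{2\bar r^2}\Big\}=o(n^{-q}).$$

Sum over the $n$ neurons if $q=1$, and over the $nm\le n^2$ pairs of a neuron and a pattern if $q=2$. ∎

### 5.2 Removal of the Last Errors

**Lemma 4** *There is $\delta=\delta(\varepsilon)>0$, independent of $K\ge1$, with the following property. Suppose that $n$ is large, that (A1) and (A2) hold, and that $\boldsymbol\xi$ satisfies the bounds of Lemma 3. Then $d(\boldsymbol x,\boldsymbol\xi)\le\delta$ implies $d(\boldsymbol x',\boldsymbol\xi)\le d(\boldsymbol x,\boldsymbol\xi)/2$.*

*Proof.* Let $d=d(\boldsymbol x,\boldsymbol\xi)$. The case $d=0$ follows from the margin, so assume $d>0$. Put $\chi=\bar r+d\log(e/d)$.

By (A1) and (A2), any submatrix of at most $dn$ rows of $W$ has norm at most $C\sqrt\chi$. By symmetry the same is true of columns. Hence $\|W(\boldsymbol x-\boldsymbol\xi)\|_n\le C\sqrt{\chi d}$. Apply (5) at the points $(W\boldsymbol\xi)_j$, and use the two bounds on $\boldsymbol\eta$. This gives

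$$\|\boldsymbol v(\boldsymbol x)-\boldsymbol v(\boldsymbol\xi)\|_n^2\le Cd+C\min(\bar r,\ \chi d/\bar r).$$

If $d\ge\bar r$, the right side is at most $Cd$. If $d<\bar r$, then $\chi\le2\bar r\log(e/\bar r)$, and the right side is at most $Cd\log(e/\bar r)$. Multiplying by $C\chi$, we find in both cases that every set $U$ of at most $dn$ neurons satisfies

$$\frac1n\sum_{i\in U}\big(W\boldsymbol v(\boldsymbol x)-W\boldsymbol v(\boldsymbol\xi)\big)_i^2\le\{C\delta\log(e/\delta)+o(1)\}\,d.\tag{14}$$

Suppose that more than $dn/2$ neurons are wrong after the update. Let $U$ consist of $\lfloor dn/2\rfloor+1$ of them. By the margin, the left side of (14) is at least $\varepsilon^2d/8$. This is impossible when $\delta$ is small. ∎

### 5.3 Radius of Basin of Attraction

We may assume $\delta<1/4-\varepsilon$. Let $\gamma>0$ be the infimum of $d-\psi(d)$ over $[\delta,1/4-\varepsilon]$. Apply the Fundamental Lemma with $\min(\varepsilon,\gamma/2)$ in place of $\varepsilon$.

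While the distance lies in this interval, each update lowers it by at least $\gamma/2$. After a bounded number of steps it is at most $\delta$. By Lemma 4, each further step at least halves the number of errors. This proves (a) and (b).

For (c), let the target be $\boldsymbol\xi_1$. Independence gives $E\sum_{\mu\ge2}l_\mu^2\le r\to0$. With high probability, therefore, $\boldsymbol b(\boldsymbol l)=g(l_1)\boldsymbol e_1+o(1)$, where $2\varepsilon\le l_1\le1$. The function $g$ is positive on $(0,1]$. By (6), one update brings the state within distance $1/4-\varepsilon$ when $K$ is large, and (a) applies. ∎

For the Corollary we may assume $\varepsilon<1/6$. Define $\gamma$ on $[\varepsilon/2,1/4-\varepsilon]$, and apply the Fundamental Lemma with $\min(\varepsilon,\gamma)/2$. A distance in this interval falls by at least $\gamma/2$. A distance below $\varepsilon/2$ is followed by one below $\varepsilon$. The Corollary follows. ∎

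## 6 Summary and Discussion

With the function (3) and a large gain, the two-stage net corrects arbitrary errors up to nearly half the distance between patterns. It does so at any fixed fraction of the capacity calculated in [12]. Compared with the theorem of [8] for conventional neurons, the same connection matrix now stores about $2\sqrt{\log n}$ times as many patterns, and the guaranteed radius rises from $0.024$ to the optimal $1/4$.

The two gains come from the two identities in (4). The capacity depends on the value and slope of $f$ at $\pm1$. As explained in [12], this part imitates orthogonal learning [7]. The radius depends on the global shape of $f$. Part (iii) of the Proposition shows that the first identity is forced on $(0,1/2)$ if the distance is to decrease throughout the ball. For (3), the term $-u/2$ violates that identity by a relative amount of order $1/K$, which explains the need for a large gain.

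The results are asymptotic, and we have not estimated $K_0$ or $r_0$. We make no claim that spurious attractors are absent outside the balls. The following problems remain.

- Whether one fixed $f$ attains every radius below $1/4$ at these loadings.
- The largest loading rate in the Corollary, as a function of the radius.
- Whether $O(\log\log n)$ steps suffice, as they do for conventional neurons at their lower loading [8].

# Appendix

## A Proof of Inequality (11)

Put $c=(\pi\log2)/2$ and

$$F(t)=(\log2)\,t\arctan t-\log\cosh ct .$$

This function is even, so it is enough to show $F\ge0$ on $[0,\infty)$. We have $F(0)=F'(0)=0$. As $t\to\infty$, $t\arctan t=\pi t/2-1+o(1)$ and $\log\cosh ct=ct-\log2+o(1)$, so $F(t)\to0$. Further,

$$F''(t)=\frac{2\log2}{(1+t^2)^2}-\frac{c^2}{\cosh^2ct}.$$

This has the sign of $\sqrt{2\log2}\,\cosh ct-c(1+t^2)$, which is a convex function of $t^2$. That function is positive for large $t$, and it is positive at $0$ because $\pi^2\log2<8$.

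Hence $F$ is convex on an initial interval and on a final ray, and concave between them. On the initial interval, $F\ge0$ because $F(0)=F'(0)=0$. On the final ray, $F\ge0$ because a convex function tending to 0 is nonnegative. Concavity gives $F\ge0$ in between. ∎

## B Proof of the Proposition

**(i)** With high probability, $d(\boldsymbol\xi_1,\boldsymbol\xi_2)\le1/2+\varepsilon$. Some state is then within distance $1/4+\varepsilon$ of both patterns, and at most one of them is recalled from it.

For (ii) and (iii), $m$ is fixed. Suppose that the overlap vector of a state converges in probability to $\boldsymbol l$, and that $\boldsymbol z\cdot\boldsymbol l\ne0$ for every $\boldsymbol z$. By the law of large numbers,

$$\max_i|\tilde u_i-\boldsymbol z_i\cdot\boldsymbol B|\to0\ \text{ in probability},\qquad\boldsymbol B=E[\boldsymbol z\,G(\boldsymbol z\cdot\boldsymbol l)],$$

where $G(u)=u+f(u)$.

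**(ii)** Let $0<t<1/2$. Starting from $\boldsymbol\xi_1$, reverse the first $\lfloor tn/2\rfloor$ neurons at which $z_i^2=z_i^3=-z_i^1$. The distance tends to $t/2$, and $\boldsymbol l=(1-t,t,t,0,\dots,0)$. Thus $B_2=B_3$, and $B_\mu=0$ for $\mu>3$.

If $0<B_1<2B_2$, then with high probability the updated state is exactly the mixture $\mathrm{sgn}(\boldsymbol\xi_1+\boldsymbol\xi_2+\boldsymbol\xi_3)$. This condition can be met in each case.

- For $f=0$, we have $\boldsymbol B=\boldsymbol l$. Take $t$ slightly above $1/3$.
- For (2) with $a\ge1/2$, take $t$ slightly above $1/3$. Then $B_\mu=(1-a)l_\mu+a-1/2$ for $\mu\le3$. So $B_1>0$ and $B_1-2B_2=(1-a)(1-3t)-(a-1/2)<0$.
- For (2) with $a<1/2$, take $t<1/3$ slightly above $a/(3-3a)$. Then $B_1=a-(1-a)t$ and $B_2=(1-a)t$, so $0<B_1<2B_2$.

At the mixture, $B_1=B_2=B_3$. The common value is $1/2$ for $f=0$ and $a/2$ for (2). The mixture is therefore an equilibrium with high probability, and $\boldsymbol\xi_1$ is not recalled.

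**(iii)** Let $\kappa>0$ be small. Put $x_i=z_i^1$ wherever $z_i^1=z_i^2$. At every other neuron, independently, take $z_i^3$ with probability $2t$, take $z_i^1$ with probability $4\kappa$, and otherwise take a fair random sign. Then $\boldsymbol l=(1/2+2\kappa,\,1/2-2\kappa,\,t)$, and the distance from $\boldsymbol\xi_1$ tends to $1/4-\kappa$.

At $\kappa=0$,

$$B_1=B_2,\qquad B_3=\tfrac14\{G(t+1)+2G(t)+G(t-1)\}\ne0 .$$

By continuity, $|B_1-B_2|<|B_3|$ for small $\kappa$. With high probability, every neuron with $z_i^1\ne z_i^2$ is then updated to $\mathrm{sgn}(B_3)z_i^3$. Among these neurons, $n/4+o(n)$ disagree with $\boldsymbol\xi_1$. Take $\varepsilon=\kappa/2$. ∎
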